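\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\COL}{{\rm COL}}
\newcommand{\SEP}{{\rm SEP}}
\newcommand{\LOCC}{{\rm LOCC}}

\begin{document}

\title{Estimation of equatorial qubit states with separable measurements:\\
a threshold at eleven copies and a gap of order $\ln N/N^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ identical copies of a pure qubit state that is uniformly distributed on the equator of the Bloch sphere, and ask whether entangled measurement operators are needed to attain the optimal average fidelity. We show that a separable measurement attains it if and only if $N\le10$. The threshold is set by the zeros of the polynomial $\sum_k\binom Nk^{1/2}z^k$, some of which leave the unit circle at $N=11$. For large $N$ the best separable measurement falls short by an amount of exact order $\ln N/N^3$. The same order is reached with local operations and classical communication, by a scheme that measures $O(\ln N)$ copies weakly and returns to them later. Local schemes that measure each copy only once fall short by at least a constant times $N^{-5/2}$.
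\end{abstract}

\maketitle

\section{Introduction}

What can be learnt about a quantum state from a finite sample depends on what the observer may do with the sample. Even when the copies are prepared independently, it can pay to measure them together~\cite{pw,mp}. Such collective measurements are hard to build, so it is useful to know when they are needed and how much is lost without them.

For pure qubit states this comparison is well understood to leading order in the number $N$ of copies~\cite{gm,bbm,bmm}. Bagan, Monras and Mu\~noz-Tapia~\cite{bmm} carry it out for a range of local schemes. One of their two settings is the 2D case, in which the state is known to lie on the equator of the Bloch sphere. There the optimal collective measurement is the canonical phase measurement~\cite{holevo,derka}, with fidelity $1-1/(4N)+\cdots$, and von Neumann measurements on single copies reproduce both of these terms~\cite{bbm,bmm}. The advantage of collective measurements is therefore $o(1/N)$. For mixed states, in contrast, it survives at leading order~\cite{bbgmr}.

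This leaves a basic question. Does the optimal 2D fidelity require entangled measurement operators at all? The canonical measurement is built from entangled vectors of the symmetric subspace, and it has been compiled into circuits that act jointly on the copies~\cite{scc}. However, its action outside that subspace is irrelevant, and one may try to use this freedom to turn every operator into a product. The closest earlier work is that of Wootters~\cite{wootters}, who did so for two copies of the trine states. He found that the conditions for separability and for completeness happen to coincide, and suspected that this was special to his example. We will see that the coincidence has a general reason, and that it nevertheless stops being useful after ten copies.

To state the results, let $\ket\theta$ have Bloch vector $\vec n(\theta)=(\cos\theta,\sin\theta,0)$, with $\theta$ uniformly distributed. A positive operator valued measure (POVM) is performed on $\ket\theta^{\otimes N}$ and a guess $\hat\theta$ is made. The average fidelity is
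\begin{equation}
F=\frac{1+\Delta}{2},\qquad \Delta=\E\cos(\hat\theta-\theta),
\end{equation}
where $\E$ averages over the state and the outcome. The maximum over all measurements is~\cite{derka,bmm}
\begin{equation}\label{col}
\Delta^\COL=\frac1{2^N}\sum_{k=0}^{N-1}a_ka_{k+1},\qquad a_k=\binom Nk^{1/2}.
\end{equation}
A POVM is \emph{separable} if each element is a sum, or integral, of tensor products of $N$ positive one-qubit operators. Every scheme based on local operations and classical communication (LOCC) is separable, though the converse fails~\cite{bennett}. In an LOCC scheme we allow a copy to be measured weakly and then measured again. We denote the optimal fidelities of the three classes by $F^\LOCC\le F^\SEP\le F^\COL$.

Our first result is that
\begin{equation}\label{result1}
F^\SEP=F^\COL\quad\text{if and only if}\quad N\le10 .
\end{equation}
Our second result is that there are constants $\kappa,C>0$ such that, for all sufficiently large $N$,
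\begin{equation}\label{result2}
\kappa\,\frac{\ln N}{N^3}\;\le\; F^\COL-F^\SEP\;\le\; F^\COL-F^\LOCC\;\le\; C\,\frac{\ln N}{N^3}.
\end{equation}
We are not aware of an earlier lower bound on this gap for separable measurements. A logarithm also appears in optical phase estimation, where adaptive dyne detection adds a phase variance of order at least $\ln\bar n/\bar n^2$ at mean photon number $\bar n$~\cite{wk,bw}. That bound concerns one detection technique, while the first inequality in~\eqref{result2} holds for every separable POVM.

In Sec.~\ref{separable} we reduce~\eqref{result1} to a question about the zeros of a polynomial. Section~\ref{asymptotic} proves the lower bound in~\eqref{result2}. In Sec.~\ref{local} we show that measuring each copy once cannot reach this order, and we give an LOCC scheme that does. Section~\ref{conclusions} contains our conclusions. The zeros are located in Appendix~\ref{zeros}, and the error of the LOCC scheme is estimated in Appendix~\ref{error}.

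\section{Separable measurements}\label{separable}

\subsection{Equatorial form}

Splitting an outcome into several with the same guess does not change $F$, so we may take every element of a separable POVM to be a product. Deleting the $\sigma_z$ component of each factor preserves positivity, completeness and all probabilities on equatorial states. Each factor is then a positive combination of equatorial projectors, and we split once more. An outcome becomes a list $\chi=(\theta_1,\dots,\theta_N;\hat\theta)$, and the POVM reads
\begin{equation}\label{povm}
O(d\chi)=\mu(d\chi)\bigotimes_{j=1}^N\left[1+\vec n(\theta_j)\cdot\vec\sigma\right],\qquad \int O(d\chi)=\openone .
\end{equation}
Taking the trace shows that $\mu$ is a probability measure. We write $\av{\cdot}$ for the average over $\mu$. The measures that satisfy~\eqref{povm} form a weakly compact set on which $F$ is continuous, so $F^\SEP$ is attained.

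Put $c_j=\cos(\theta-\theta_j)$. Given $\theta$, the probability density of $\chi$ with respect to $\mu$ is
\begin{equation}
\prod_j(1+c_j)=g(\theta)^2,\qquad g(\theta)=\prod_j\sqrt2\cos\frac{\theta-\theta_j}{2}.
\end{equation}
Integrals over $\theta$, the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ will refer to the measure $d\theta/2\pi$. Thus $\E Z=\av{\int g^2Z}$ for any function $Z$ of $\theta$ and $\chi$.

We need two consequences of completeness. Tracing~\eqref{povm} against $N$ copies of $[1+r\,\vec n(\theta)\cdot\vec\sigma]/2$ gives
\begin{equation}\label{radial}
\av{Q_r(\theta)}=1,\qquad Q_r(\theta)=\prod_j(1+rc_j).
\end{equation}
This holds for every real $r$, including the unphysical values $r>1$. Next, label the computational basis by subsets of $\{1,\dots,N\}$. The $(I,J)$ matrix element of the tensor product in~\eqref{povm} is
\begin{equation}\label{element}
\prod_{j\in I}e^{i\theta_j}\prod_{j\in J}e^{-i\theta_j}.
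\end{equation}
Let $e_k$ be the $k$th elementary symmetric polynomial of the numbers $z_j=e^{i(\hat\theta-\theta_j)}$. The sum of~\eqref{element} over $|I|=|J|=k$ is $|e_k|^2$. Hence
\begin{equation}\label{ek}
\av{|e_k|^2}=\binom Nk=a_k^2 .
\end{equation}
Up to a phase independent of $\theta$, we have $g(\theta)=2^{-N/2}\sum_ke_k\,e^{i(k-N/2)(\theta-\hat\theta)}$. It follows that
\begin{equation}\label{norms}
\av{\|g\|^2}=1,\qquad \av{\|g'\|^2}=\frac N4,\qquad \Delta=\frac1{2^N}\sum_{k=0}^{N-1}\av{{\rm Re}\;e_k\bar e_{k+1}}.
\end{equation}

\subsection{Attaining the collective bound}

Equations~\eqref{col}, \eqref{ek} and~\eqref{norms} give
\begin{equation}
\Delta^\COL-\Delta=\frac1{2^{N+1}}\sum_{k=0}^{N-1}a_ka_{k+1}\av{\left|\frac{e_{k+1}}{a_{k+1}}-\frac{e_k}{a_k}\right|^2}.
\end{equation}
Since $e_0=a_0=1$, this vanishes exactly when $e_k=a_k$ for all $k$ and almost all outcomes, that is, when
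\begin{equation}\label{factor}
\prod_{j=1}^N(1+z_jz)=P_N(z)\equiv\sum_{k=0}^N a_kz^k .
\end{equation}
The $z_j$ have unit modulus. So $F^\SEP=F^\COL$ is possible only if all the zeros of $P_N$ lie on the unit circle. In geometric terms, the Majorana points~\cite{majorana} of the canonical measurement vector must lie on the equator.

We now show that this condition is sufficient. Suppose that~\eqref{factor} holds with $z_j=e^{-i\alpha_j}$ and real $\alpha_j$. Define $\mu$ by drawing $\hat\theta$ uniformly from $d\ge N+1$ equally spaced angles, drawing a uniform permutation $\tau$, and setting
\begin{equation}\label{construction}
\theta_j=\hat\theta+\alpha_{\tau(j)}.
\end{equation}
Only completeness has to be checked. The average of~\eqref{element} over $\hat\theta$ vanishes unless $|I|=|J|$. In that case the average over $\tau$ is a number $\omega_l$ that depends only on $l=|I\setminus J|$, and $\omega_0=1$. Summing over $|I|=|J|=k$, we find
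\begin{equation}
\binom Nk\sum_{l\ge0}\binom kl\binom{N-k}{l}\omega_l=|e_k|^2=\binom Nk .
\end{equation}
Taking $k=1,2,\dots,\lfloor N/2\rfloor$ in turn gives $\omega_k=0$. These are all the possible values of $l\ge1$, so the operators sum to the identity on the full space of $N$ qubits.

Hence $F^\SEP=F^\COL$ if and only if all the zeros of $P_N$ lie on the unit circle. In Appendix~\ref{zeros} we prove that this happens exactly for $N\le10$, which establishes~\eqref{result1}. For $N=2$ one has $\alpha_j=\pm\pi/4$, and with $d=3$ Eq.~\eqref{construction} is the six-outcome measurement of Wootters~\cite{wootters}.

The same threshold governs state discrimination. Suppose that $\theta$ is one of $d\ge N+1$ equally spaced and equally likely angles, and that we must identify it. The scheme~\eqref{povm} succeeds with probability
\begin{equation}
\frac1d\av{g(\hat\theta)^2}=\frac1{2^Nd}\av{\Big|\sum_ke_k\Big|^2}\le\frac{P_N(1)^2}{2^Nd},
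\end{equation}
by~\eqref{ek} and the triangle inequality in $L^2(\mu)$. Equality again means $e_k=a_k$. The right-hand side is the success probability of the square-root measurement, which is optimal for equally likely pure states that form an orbit of a finite abelian group~\cite{ef}. So a separable measurement minimizes the error probability for this ensemble if and only if $N\le10$.

\section{Separable schemes in the asymptotic limit}\label{asymptotic}

From here on $N$ is large, and $C,\kappa$ denote positive absolute constants whose values may change from line to line.

We first expand the collective bound. Since $a_ka_{k+1}=\binom{N+1}{k+1}\sqrt{(k+1)(N-k)}/(N+1)$, the number $\Delta^\COL$ is the mean of $\sqrt{1-\zeta^2}$, where $\zeta$ is the average of $N+1$ independent fair signs. Using $\sqrt{1-\zeta^2}=1-\zeta^2/2-\zeta^4/8+O(\zeta^6)$, we get
\begin{equation}
1-\Delta^\COL=\frac1{2N}-\frac1{8N^2}+O(N^{-3}).
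\end{equation}
It is convenient to define the scaled gap
\begin{equation}\label{Omega}
\Omega\equiv A(1-\Delta)-N=2A\,(F^\COL-F)+O(1/N),\qquad A=2N^2+\frac N2 .
\end{equation}
Our aim in this section is to show that $\Omega\ge\kappa\ln N/N$ for every scheme of the form~\eqref{povm}.

The proof is guided by the following picture. To locate $\theta$ within $N^{-1/2}$, the product $\prod_j(1+c_j)$ must reach a height of order $\sqrt N$. For a nearly optimal scheme this requires $\sum_jc_j^2$ to be at least of order $\ln N$. Completeness then forces the shape of the peak to vary from one outcome to another, and such variation costs fidelity. The last effect is familiar from the classical theory of second-order efficiency~\cite{efron}.

\subsection{Distance from a Gaussian}

For each outcome we measure $\theta\in[-\pi,\pi]$ from the guess $\hat\theta$. By~\eqref{norms},
\begin{equation}\label{H}
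\Omega=\av{(g,Hg)},\qquad H=-4\frac{d^2}{d\theta^2}+A(1-\cos\theta)-2N,
\end{equation}
where $H$ acts on functions with $f(\theta+2\pi)=(-1)^Nf(\theta)$.

We use the known spectrum of the Mathieu operator $-d^2/dy^2+2h^2\cos2y$. With either $\pi$-periodic or $\pi$-antiperiodic boundary conditions, its eigenvalue number $m=0,1,\dots$ is
\[
-2h^2+2(2m+1)h-\tfrac18\left[(2m+1)^2+1\right]+O(1/h)
\]
for fixed $m$ and $h\to\infty$ (Ref.~\cite{dlmf}, Eq.~28.8.1). Here $\theta=2y+\pi$ and $h=\sqrt{A/2}=N+1/8+O(1/N)$. So the two lowest eigenvalues of $H$ are $\lambda_0=O(1/N)$ and $\lambda_1=4N+O(1)$.

Fix a constant $C_0$ with $C_0\ge1+N|\lambda_0|$ for all large $N$. For a real nonzero function $f$, define $\rho(f)\ge1/N$ by
\begin{equation}
N\rho(f)^2=\frac{(f,Hf)}{\|f\|^2}+\frac{C_0}N .
\end{equation}
We write $\rho=\rho(g)$, which is a function of the outcome. Then~\eqref{H} becomes
\begin{equation}\label{Erho}
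\E\rho^2=\av{\|g\|^2\rho^2}=\frac\Omega N+\frac{C_0}{N^2}.
\end{equation}

Let $\psi$ be the real normalized ground state of $H$. If $\|f\|=1$, write $\pm f=\beta\psi+\delta$ with $\beta\ge0$ and $\delta\perp\psi$. We have $(\delta,H\delta)\le N\rho(f)^2$. On the other hand, $(\delta,H\delta)$ is at least $3N\|\delta\|^2$, and it is also at least $4\|\delta'\|^2-2N\|\delta\|^2$. Therefore
\[
1-\beta\le\|\delta\|\le\rho(f),\qquad \|\delta'\|\le\sqrt N\rho(f),\qquad \sup\delta^2\le\|\delta\|^2+4\pi\|\delta\|\,\|\delta'\|\le C\sqrt N\rho(f)^2 .
\]

We apply these bounds first to $\gamma(\theta)=(2\pi N)^{1/4}e^{-N\theta^2/4}$. Cutting it off smoothly near $\pm\pi$ and normalizing it causes only exponentially small changes. Up to these, $(\gamma,H\gamma)=A(1-e^{-1/2N})-N=O(1/N)$. Thus $\rho(\gamma)\le C/N$, and in particular $\sup|\psi|\le CN^{1/4}$. We then apply the bounds to $g/\|g\|$ and subtract. With a suitable choice of the sign of $g$, this gives
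\begin{equation}\label{gauss}
\left\|\frac g{\|g\|}-\gamma\right\|\le C\rho,\qquad \sup_\theta\left|\frac g{\|g\|}-\gamma\right|\le CN^{1/4}\rho .
\end{equation}

\subsection{Regular outcomes}

Call an outcome \emph{regular} if $\rho\le\rho_0$, where $\rho_0$ is a sufficiently small absolute constant. Define
\begin{equation}\label{BK}
b_j=\frac{c_j}{1+c_j}\le\frac12,\qquad B=\sum_jb_j,\qquad K=\sum_jb_j^2,
\end{equation}
and put $x=\sqrt N\theta$ and $X=\rho^{-1/8}\le N^{1/8}$. We claim that for a regular outcome $g$ has no zero in $|x|\le X$, and that
\begin{equation}\label{regular}
|B|\le CN\rho\,(1+x^2),\qquad K\le CN^2\rho\qquad\text{for }|x|\le X .
\end{equation}

To prove this, let $\ell(x)=\ln g^2+x^2/2-\ln(\sqrt{2\pi N}\|g\|^2)$. By~\eqref{gauss}, $|\ell|\le C\rho$ on $[-2,2]$. Put $v_j=1/(1+c_j)=1-b_j\ge1/2$. Then $\partial_\theta^2\ln(1+c_j)=-v_j$ and $\partial_\theta^2v_j=3v_j^2-v_j$. Away from the zeros of $g$ we therefore have
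\begin{equation}
\ell''=\frac BN,\qquad W\le-\ell''''\le3W,\qquad W\equiv\frac1{N^2}\sum_jv_j^2 .
\end{equation}
The fourth difference of $\ell$ at the points $-2,-1,0,1,2$ equals $\ell''''(x_0)$ for some $x_0\in[-2,2]$. Hence $W(x_0)\le C\rho$.

Now $W=\sum_ju_j^{-4}$, where $u_j=\sqrt{2N}\,|\cos[(\theta-\theta_j)/2]|$ has Lipschitz constant $1/\sqrt2$ as a function of $x$. For small $\rho_0$ we have $X\ge2$ and $u_j(x_0)\ge(C\rho)^{-1/4}\ge3X$. So $u_j(x)\ge u_j(x_0)/2$ throughout $|x|\le X$. On this interval $g$ has no zero and $W\le C\rho$. Since $|b_j|\le v_j$, the bound on $K$ follows.

We also have $|\ell''''|\le C\rho$ on this interval. The cubic Taylor polynomial of $\ell$ at $0$ is then $O(\rho)$ on $[-2,2]$, so its coefficients are $O(\rho)$. It follows that $|\ell''(x)|\le C\rho(1+x^2)$, which completes the proof of~\eqref{regular}.

We record two more facts about regular outcomes. The Gaussian tail beyond $X-2$ is $O(X^{-16})=O(\rho^2)$, and $\rho^2X^4\le1$. Hence~\eqref{gauss} gives
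\begin{equation}\label{tails}
\int_{|x|>X-2}g^2\le C\rho^2\|g\|^2,\qquad \int_{|x|\le X}(1+x^2)^2g^2\le C\|g\|^2 .
\end{equation}

\subsection{The lower bound}

We now use~\eqref{radial} slightly outside the Bloch ball. Put $s=1/N$ and
\begin{equation}\label{Y}
Y=Q_{1+2s}-2Q_{1+s}+Q_1,\qquad\text{so that}\quad \av{\int Y}=0 .
\end{equation}
The reason for taking $r\ge1$ is the identity
\begin{equation}\label{shift}
Q_r(\theta)=r^Ng(\theta+t)\,g(\theta-t),\qquad \cos t=1/r ,
\end{equation}
in which $t$ is then real. For $1\le r\le1+2s$ we have $r^N\le e^2$ and $0\le t\le2/\sqrt N$. Thus $\int|Y|\le C\|g\|^2$ for every outcome, regular or not.

We will show that every outcome satisfies
\begin{equation}\label{key}
\int Y\le\|g\|^2\left[C\rho^2-\frac{\kappa\Lambda}{N^2}\right],\qquad \Lambda\equiv\ln\left(\sqrt N\|g\|^2\right).
\end{equation}
If $\rho>\rho_0$, this follows from the bound just obtained by taking $C$ large, because $g^2\le2^N$ implies $\Lambda\le2N$.

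Suppose then that the outcome is regular. By~\eqref{shift} and~\eqref{tails}, the region $|x|>X$ contributes at most $C\rho^2\|g\|^2$ to $\int Y$. For $|x|\le X$ we have $Q_{1+s}=g^2L(s)$, with $L(s)=\prod_j(1+sb_j)$, and so
\begin{equation}\label{split}
Y=g^2\left[L(s)-1\right]^2-g^2\left[L(s)^2-L(2s)\right].
\end{equation}
By~\eqref{regular}, each $s|b_j|$ is at most $C\sqrt\rho$. Hence $|\ln L(s)|$ and $|\ln L(2s)|$ are at most
\[
2s|B|+4s^2K\le C\rho(1+x^2)\le C\rho^{3/4}.
\]
By~\eqref{tails}, the first term of~\eqref{split} then integrates to at most $C\rho^2\|g\|^2$. In the second term,
\begin{equation}
L(s)^2-L(2s)=L(2s)\left[\prod_j\left(1+\frac{s^2b_j^2}{1+2sb_j}\right)-1\right]\ge\frac{s^2K}{2}.
\end{equation}
Since $K\ge0$, we conclude that
\begin{equation}\label{almost}
\int Y\le C\rho^2\|g\|^2-\frac1{2N^2}\int_{|x|\le1}g^2K .
\end{equation}

It remains to bound $K$ from below. The inequality $-\ln(1-b)\le b+b^2$ holds for all $b\le1/2$, so
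\begin{equation}
\ln g^2=-\sum_j\ln(1-b_j)\le B+K .
\end{equation}
For $|x|\le1$ we have $g^2\ge\kappa\sqrt N\|g\|^2$ by~\eqref{gauss}, and $B\le CN\rho$ by~\eqref{regular}. Using $N\rho\ge1$, we obtain $K\ge\max\{0,\Lambda-CN^2\rho^2\}$ on this interval. The integral of $g^2$ over it is at least $\kappa\|g\|^2$. Substituting in~\eqref{almost} proves~\eqref{key}.

Finally, we average~\eqref{key} over $\mu$. The left-hand side vanishes by~\eqref{Y}. Jensen's inequality and $\av{\|g\|^2}=1$ give $\av{\|g\|^2\Lambda}\ge\frac12\ln N$. Hence $\E\rho^2\ge\kappa\ln N/N^2$, and~\eqref{Erho} gives $\Omega\ge\kappa\ln N/N$ for large $N$. By~\eqref{Omega}, this is the first inequality in~\eqref{result2}.

\section{Local schemes}\label{local}

\subsection{One measurement per copy}

In the local schemes of Ref.~\cite{bmm}, including the greedy and the fully optimized ones, the copies are measured one after another and each only once. Every scheme of this kind, even with arbitrary local POVMs, satisfies
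\begin{equation}\label{onepass}
F^\COL-F\ge\kappa N^{-5/2}
\end{equation}
for large $N$.

To see this, label the first copy to be measured by $1$. Its POVM is chosen with no knowledge of $\theta$. In equatorial form, the joint distribution of $\theta_1$ and $\theta$ is therefore $\nu(d\theta_1)(1+c_1)\,d\theta/2\pi$, for some probability measure $\nu$. The event that $\theta$ lies within $N^{-1/2}$ of $\theta_1+\pi$ thus has probability at least $\kappa N^{-3/2}$.

But $\theta_1+\pi$ is a zero of $g$. For a regular outcome it lies in $|x|>X$, so by~\eqref{tails} the conditional probability of the event is at most $C\rho^2$. For the other outcomes the same bound is trivial. Hence $\E\rho^2\ge\kappa N^{-3/2}$, and~\eqref{onepass} follows from~\eqref{Erho} and~\eqref{Omega}.

\subsection{A scheme with a weak first stage}

The loss~\eqref{onepass} comes from placing a zero of the likelihood before knowing where the state is. We avoid it by starting with weak measurements and completing them later, a device that goes back to Peres and Wootters~\cite{pw}. After that we measure at right angles to the current estimate, as in Refs.~\cite{gm,bmm}, and update the estimate each time the sample doubles.

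\emph{First stage.} Take $N_0=2\lceil C_1\ln N\rceil$ pilot copies, where $C_1$ is a large constant. Measure half of them with the Kraus operators
\begin{equation}
\Gamma_\pm=\frac{1\pm\epsilon\sigma_x}{\sqrt{2(1+\epsilon^2)}},\qquad \epsilon=\frac1{20},
\end{equation}
and the other half in the same way with $\sigma_y$. The outcomes $\pm1$ have means $\eta\cos\theta$ and $\eta\sin\theta$, where $\eta=2\epsilon/(1+\epsilon^2)$. Let $\phi_0$ be the polar angle of the pair of sample means (any angle if both vanish). Then perform a von Neumann measurement along $\vec n(\phi_0+\pi/2)$ on each pilot copy.

\emph{Second stage.} Divide the other copies into blocks of sizes $2,4,8,\dots$, the last of which may be incomplete. Measure block $i$ along $\vec n(\phi_{i-1}+\pi/2)$. Let $\phi_i$ be the point of $[\phi_0-0.1,\phi_0+0.1]$ for which $\sin(\phi_i-\phi_{i-1})$ is closest to the mean outcome of this block.

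\emph{Guess.} Let $\hat\theta$ maximize the likelihood of all the outcomes over $\mathcal I=[\phi_0-0.2,\phi_0+0.2]$.

This scheme uses $O(\ln N)$ rounds of communication. The total POVM element of a pilot copy is $\Gamma\ket{\phi_0\pm\pi/2}\bra{\phi_0\pm\pi/2}\Gamma$. It has rank one and no $\sigma_z$ component, so the scheme is already of the form~\eqref{povm}. Its Bloch vector is within an angle $2\arcsin\epsilon<0.11$ of $\vec n(\phi_0\pm\pi/2)$. Hence, for all copies and all outcomes,
\begin{equation}\label{safe}
|\cos(\theta'-\theta_j)|<\tfrac13\qquad\text{for }\theta'\in\mathcal I .
\end{equation}

To compute the fidelity we use the integration by parts behind the van Trees inequality~\cite{gl}, and keep the remainder. Let $S=\partial_\theta\ln g^2$ and $\xi=\hat\theta-\theta$. Fix a smooth $2\pi$-periodic function $w$ that equals $2\sin(\xi/2)$ for $|\xi|\le1$, and put $R=S-Nw(\xi)$. Equation~\eqref{norms} gives $\E S^2=N$, and integration by parts gives $\E[Sw]=\E w'$. Therefore
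\begin{equation}\label{trees}
\E R^2=N-2N\,\E w'+N^2\,\E w^2 .
\end{equation}
In Appendix~\ref{error} we prove that
\begin{equation}\label{needed}
\E R^2\le C\frac{\ln N}N,\qquad \E\xi^4\le\frac C{N^2},\qquad \Pr(|\xi|>1)\le\frac C{N^{10}},
\end{equation}
with $\xi$ taken in $[-\pi,\pi]$. For $|\xi|\le1$ we have $w^2=2(1-\cos\xi)$ and $w'=1-(1-\cos\xi)/4+O(\xi^4)$. So the right-hand side of~\eqref{trees} is $\Omega+O(1/N)$, and $\Omega\le C\ln N/N$. By~\eqref{Omega}, this is the last inequality in~\eqref{result2}.

\section{Conclusions}\label{conclusions}

We have determined when entangled measurement operators are needed for the optimal estimation of a uniformly distributed equatorial qubit. Up to ten copies they are not. One can place the Majorana points of the canonical measurement vector on the copies in random order, and the resulting product operators automatically form a POVM. From eleven copies on, some of these points leave the equator and every separable measurement is strictly suboptimal.

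For large $N$ the loss is of order $\ln N/N^3$, both for separable measurements and for LOCC. Reaching this order by local means requires returning to some copies, since schemes that measure each copy once lose at least of order $N^{-5/2}$.

We have not determined the constant in front of $\ln N/N^3$, or whether it is the same for the two classes. We also do not know whether LOCC can attain the collective bound for $3\le N\le10$.

\appendix

\section{}\label{zeros}

Here we prove that all the zeros of $P_N$ lie on the unit circle if and only if $N\le10$. The cases $N\le24$ come down to evaluating finitely many expressions in square roots of integers, which we tabulate.

\emph{The range $N\le11$.} The case $N=1$ is clear. Since $a_k=a_{N-k}$, we can write $P_N(z)=z^nf_N(z+1/z)$ for $N=2n$, and $P_N(z)=(1+z)z^nf_N(z+1/z)$ for $N=2n+1$. Here $f_N$ is a real polynomial of degree $n$. The zeros of $P_N$ all lie on the unit circle exactly when those of $f_N$ all lie in $[-2,2]$. With coefficients rounded to three decimals, we have
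\begin{center}
\begin{tabular}{r|l|l}
$N$ & $f_N(y)$ & the sign alternates at\\ \hline
2 & $y+1.414$ & $-2,\ 2$\\
3 & $y+0.732$ & $-2,\ 2$\\
4 & $y^2+2y+0.449$ & $-2,\ -1,\ 2$\\
5 & $y^2+1.236y-0.074$ & $-2,\ -1,\ 2$\\
6 & $y^3+2.449y^2+0.873y-0.427$ & $-2,\ -1,\ 0,\ 2$\\
7 & $y^3+1.646y^2-0.063y-0.312$ & $-2,\ -1,\ 0,\ 2$\\
8 & $y^4+2.828y^3+1.292y^2-1.002y-0.216$ & $-2,\ -1.5,\ -1,\ 0,\ 2$\\
9 & $y^4+2y^3-0.835y+0.060$ & $-2,\ -1,\ 0,\ 0.4,\ 2$\\
10 & $y^5+3.162y^4+1.708y^3-1.695y^2-0.633y+0.290$ & $-2,\ -1.5,\ -1,\ 0,\ 0.4,\ 2$\\
11 & $y^5+2.317y^4+0.100y^3-1.521y^2+0.122y+0.216$ &
\end{tabular}
\end{center}
At each listed point $|f_N|>0.03$, while the rounding changes $f_N$ by less than $0.02$. So for $N\le10$ all $n$ zeros lie in $(-2,2)$.

A real polynomial with only real zeros satisfies Laguerre's inequality $ff''\le f'^2$, because $\ln|f|$ is concave between its zeros. For $N=11$ and $y=1/2$ we find $f=0.085$, $f'=0.146$ and $f''=6.71$. Hence $f_{11}$ has a nonreal zero.

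\emph{The range $N\ge12$.} Suppose that $P_N(z)=\prod_j(1+z_jz)$ with $|z_j|=1$. In this appendix put $c_j={\rm Re}\,z_j$. Since $P_N(1)>0$, we have $-1<c_j\le1$. Differentiating $\ln|P_N(e^{i\theta})|^2$ twice at $\theta=0$ gives $\sum_j1/(1+c_j)=2\sum_k(k-N/2)^2a_k/\sum_ka_k$. Equivalently,
\begin{equation}\label{T}
\sum_j\frac{1-c_j}{1+c_j}=T_N\equiv\frac{\sum_k(2k-N)^2a_k}{\sum_ka_k}-N .
\end{equation}
We will show that the left-hand side is larger than $T_N$, which is a contradiction.

First, we claim that
\begin{equation}\label{Tbound}
T_N\le N-2\qquad\text{for }N\ge3 .
\end{equation}
Set $a_k=0$ outside $0\le k\le N$. For $-1\le k\le N+1$ let
\[
t_k=\left(k-\tfrac N2\right)\left[\left(N-k+\tfrac12\right)a_{k-1}-\left(k+\tfrac12\right)a_{k+1}\right]=t_{N-k}.
\]
Shifting the summation index gives $\sum_kt_k=\sum_ka_k[N-1-2(k-N/2)^2]$, so it suffices to show that this sum is nonnegative. For $N/2\le k<N$,
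\[
\frac{a_{k+1}}{a_{k-1}}=\sqrt{\frac{(N-k)(N-k+1)}{k(k+1)}}\le\frac{N-k+1/2}{k+1/2},
\]
because $y(y+1)/(y+1/2)^2$ increases for $y\ge0$. Thus $t_k\ge0$ in this range. Also $t_N+t_{N+1}=(N^{3/2}-N-2)/4\ge0$. This proves~\eqref{Tbound}.

Next, define $D_i=\sum_j(1-c_j)c_j^i$ and $G_i=\sum_j(1-c_j^2)c_j^i$. The Schwarz inequality gives, for all real $y_0$ and $y_1$,
\begin{equation}\label{schwarz}
(y_0D_0+y_1D_1)^2\le\left(y_0^2G_0+2y_0y_1G_1+y_1^2G_2\right)\sum_j\frac{1-c_j}{1+c_j}.
\end{equation}
The five numbers $D_0,D_1,G_0,G_1,G_2$ are fixed by $a_1,\dots,a_4$. Indeed, Newton's identities for $p_k=\sum_jz_j^k$ read
\[
p_1=a_1,\quad p_2=a_1p_1-2a_2,\quad p_3=a_1p_2-a_2p_1+3a_3,\quad p_4=a_1p_3-a_2p_2+a_3p_1-4a_4,
\]
and we have
\[
\sum_jc_j=p_1,\quad \sum_jc_j^2=\frac{N+p_2}2,\quad \sum_jc_j^3=\frac{3p_1+p_3}4,\quad \sum_jc_j^4=\frac{3N+4p_2+p_4}8 .
\]
In particular, $D_0=N-\sqrt N$ and $G_0=a_2$.

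For $N\ge25$ we take $y_1=0$. Equations~\eqref{T} and~\eqref{schwarz} then give $T_N\ge(N-\sqrt N)^2/a_2$. With $u=\sqrt N\ge5$, the square of this lower bound is $2u^2(u-1)^3/(u+1)$, and
\[
2u^2(u-1)^3-(u+1)(u^2-2)^2=u^3(u-2)(u-5)+2u^2-4u-4>0 .
\]
So $T_N>N-2$, which contradicts~\eqref{Tbound}.

For $12\le N\le24$ one finds $G_0G_2-G_1^2>9$, and optimizing~\eqref{schwarz} gives
\begin{equation}\label{U}
T_N\ge U_N\equiv\frac{G_2D_0^2-2G_1D_0D_1+G_0D_1^2}{G_0G_2-G_1^2}.
\end{equation}
The values are
\begin{center}
\begin{tabular}{c|ccccc}
$N$ & 12 & 13 & 14 & 15 & 16\\ \hline
$U_N$ & 9.658 & 10.732 & 11.811 & 12.896 & 13.984\\
$T_N$ & 9.641 & 10.678 & 11.712 & 12.742 & 13.768
\end{tabular}

\medskip
\begin{tabular}{c|cccccccc}
$N$ & 17 & 18 & 19 & 20 & 21 & 22 & 23 & 24\\ \hline
$U_N$ & 15.08 & 16.17 & 17.27 & 18.37 & 19.47 & 20.58 & 21.69 & 22.79
\end{tabular}
\end{center}
In the first table $U_N>T_N$. In the second $U_N>N-2\ge T_N$. Both contradict~\eqref{U}, so $P_N$ has a zero off the unit circle for every $N\ge12$.

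\section{}\label{error}

Here we prove~\eqref{needed}. We fix $\theta$, and all bounds will be uniform in it.

Let $\mathcal G$ be the event $|\phi_0-\theta|\le0.1$, which is decided by the weak outcomes alone. By Hoeffding's inequality it fails with probability at most $N^{-10}$ if $C_1$ is large enough. For $2\le q\le20$, write $\|Z\|_q$ for the $L^q$ norm of $Z\mathbf 1_{\mathcal G}$ given $\theta$. We use the following consequence of Burkholder's inequality~\cite{burkholder} and the triangle inequality: for martingale differences $d_j$, the square of the $L^q$ norm of $\sum_jd_j$ is at most $C$ times the sum of the squares of their $L^q$ norms.

On $\mathcal G$ the true angle is one of the candidates for $\phi_i$. So $|\sin(\phi_i-\phi_{i-1})-\sin(\theta-\phi_{i-1})|$ is at most twice the deviation of the block mean from its conditional expectation. It follows that
\begin{equation}\label{blocks}
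\|\phi_i-\theta\|_q\le C\,2^{-i/2}
\end{equation}
for $i=0$ and for every complete block $i$.

Write $S=\sum_jS_j$, with $S_j=\partial_\theta\ln(1+c_j)$, and recall $b_j$ and $B$ from~\eqref{BK}. With primes denoting derivatives in $\theta$,
\begin{equation}\label{derivs}
S'=B-N\le-\frac N2,\qquad B'=S-\sum_jS_jb_j .
\end{equation}
By~\eqref{safe}, the functions $S_j$, $b_j$ and $b_j''$ are bounded by a constant on $\mathcal I$.

Consider a copy in block $i$. Given the past, $c_j=\pm\sin(\theta-\phi_{i-1})$, each value having probability $(1+c_j)/2$. On $\mathcal G$, both $S_j$ and $b_j$ therefore have conditional mean zero, and $|b_j|\le2|\theta-\phi_{i-1}|$. By~\eqref{blocks}, each block contributes $O(1)$ to $\sum_j\|b_j\|_q^2$. So the part of $B$ that comes from the second stage has norm $O(\sqrt{\ln N})$.

Now consider a pilot copy. Let $(1+\eta\tilde c_j)/2$ be the probability of its weak outcome, so that $\tilde c_j$ is $\pm\cos\theta$ or $\pm\sin\theta$. Its two possible total POVM elements add up to $\Gamma^2$. Hence, on $\mathcal G$, the conditional mean of $b_j$ given all the weak outcomes is $\tilde b_j=\eta\tilde c_j/(1+\eta\tilde c_j)$. The $\tilde b_j$ are independent, bounded and of mean zero. Given weak outcomes in $\mathcal G$, the same is true of the differences $b_j-\tilde b_j$. So the pilot part of $B$ has norm $O(\sqrt{N_0})$.

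The martingale inequality also gives $\|S\|_q\le C\sqrt N$, since the pilot copies contribute only $O(N_0)$. Moreover, $\sum_j\|b_j\|_q\le CN_0+C\sum_i2^{i/2}\le C\sqrt N$. On $\mathcal G$ we have $\theta\in\mathcal I$, and the concavity in~\eqref{derivs} implies $|\xi|\le2|S|/N$. Altogether,
\begin{equation}\label{moments}
\|B\|_q\le C\sqrt{\ln N},\qquad \|S\|_q+\|B'\|_q\le C\sqrt N,\qquad \|\xi\|_q\le C/\sqrt N .
\end{equation}

Let $\mathcal G'$ be the part of $\mathcal G$ on which $|S|<N/20$. By Markov's inequality with $q=20$, it fails with probability at most $CN^{-10}$. On $\mathcal G'$ we have $|\xi|<0.1$. Together with~\eqref{moments}, this proves the last two bounds in~\eqref{needed}.

On $\mathcal G'$ the maximum $\hat\theta$ is interior to $\mathcal I$, so $S$ vanishes there. Integrating~\eqref{derivs} from $\theta$ to $\hat\theta$, and using $w(\xi)=\xi+O(\xi^3)$, we obtain
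\begin{equation}
|R|\le|B|\,|\xi|+|B'|\,\xi^2+CN|\xi|^3 .
\end{equation}
By H\"older's inequality and~\eqref{moments}, the contribution of $\mathcal G'$ to $\E R^2$ is at most $C\ln N/N$.

On $\mathcal G\setminus\mathcal G'$ we have $|R|\le CN$. Outside $\mathcal G$ we use $S_j^2=(1-c_j)/(1+c_j)$. Given the weak outcomes, the mean of this quantity is at most $1$ for a block copy and at most $(1+\eta)/(1-\eta)$ for a pilot copy. The conditional mean of $R^2$ is thus at most $CN^2$. So the complement of $\mathcal G'$ contributes $O(N^{-8})$ to $\E R^2$, and~\eqref{needed} is proved.

\begin{thebibliography}{99}
\bibitem{pw} A.~Peres and W.~K.~Wootters, Phys. Rev. Lett. \textbf{66}, 1119 (1991).
\bibitem{mp} S.~Massar and S.~Popescu, Phys. Rev. Lett. \textbf{74}, 1259 (1995).
\bibitem{gm} R.~D.~Gill and S.~Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{bbm} E.~Bagan, M.~Baig and R.~Mu\~noz-Tapia, \emph{Optimal scheme for estimating a pure qubit state via local measurements}, quant-ph/0205026.
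\bibitem{bmm} E.~Bagan, A.~Monras and R.~Mu\~noz-Tapia, \emph{Estimation of pure qubit states with collective and individual measurements}, quant-ph/0412027.
\bibitem{holevo} A.~S.~Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory} (North-Holland, Amsterdam, 1982).
\bibitem{derka} R.~Derka, V.~Bu\v zek and A.~K.~Ekert, Phys. Rev. Lett. \textbf{80}, 1571 (1998).
\bibitem{bbgmr} E.~Bagan, M.~A.~Ballester, R.~D.~Gill, R.~Mu\~noz-Tapia and O.~Romero-Isart, \emph{Separable measurement estimation of density matrices and its fidelity gap with collective protocols}, quant-ph/0512177.
\bibitem{scc} M.~Sasaki, A.~Carlini and A.~Chefles, \emph{Optimal phase estimation and square root measurement}, quant-ph/0011057.
\bibitem{wootters} W.~K.~Wootters, \emph{Distinguishing unentangled states with an unentangled measurement}, quant-ph/0506149.
\bibitem{bennett} C.~H.~Bennett \emph{et al.}, Phys. Rev. A \textbf{59}, 1070 (1999).
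\bibitem{wk} H.~M.~Wiseman and R.~B.~Killip, Phys. Rev. A \textbf{57}, 2169 (1998).
\bibitem{bw} D.~W.~Berry and H.~M.~Wiseman, \emph{Phase measurements at the theoretical limit}, quant-ph/0002059.
\bibitem{majorana} E.~Majorana, Nuovo Cimento \textbf{9}, 43 (1932).
\bibitem{ef} Y.~C.~Eldar and G.~D.~Forney, IEEE Trans. Inf. Theory \textbf{47}, 858 (2001).
\bibitem{efron} B.~Efron, Ann. Statist. \textbf{3}, 1189 (1975).
\bibitem{dlmf} F.~W.~J.~Olver \emph{et al.} (eds.), \emph{NIST Handbook of Mathematical Functions} (Cambridge University Press, 2010).
\bibitem{gl} R.~D.~Gill and B.~Y.~Levit, Bernoulli \textbf{1}, 59 (1995).
\bibitem{burkholder} D.~L.~Burkholder, Ann. Probab. \textbf{1}, 19 (1973).
\end{thebibliography}

\end{document}
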